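# A Short Proof of the Shimizu–Lu Penalty Theorem for the Stackelberg Problem with Convex Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of the convergence theorem of Shimizu and Lu for their exterior penalty method. The theorem concerns a feasible Stackelberg problem with jointly convex functions, an upper-level objective bounded below, and a lower-level problem solvable for every parameter. It states that, as the penalty parameter tends to infinity, every accumulation point of global solutions of the penalized problems is globally optimal and the penalty term tends to zero. Both conclusions are obtained by two substitutions in one inequality. The second is proved for the whole sequence, even if there is no accumulation point.**

## I. Introduction

In the Stackelberg problem, a leader chooses a decision knowing that a follower will respond optimally. The resulting two-level program is usually nonconvex, even when its data are convex. Shimizu and Lu [9] rewrote it with the optimal-value function of the lower level, penalized the resulting equality constraints, and solved the penalized problems by concave programming. Their main result, Theorem 1 of [9], has two conclusions under the assumptions recalled below: accumulation points of the penalized solutions are globally optimal, and the penalty term tends to zero.

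Several proofs of such statements are known. The proof in [9] passes to a convergent subsequence and argues three times by contradiction, so it obtains the second conclusion along that subsequence. Bazaraa and Shetty [1] and Luenberger and Ye [5] begin with a lemma on the monotonicity of the objective, the constraint violation, and the penalized optimal value. Bertsekas [2, Proposition 4.2.1] and Nocedal and Wright [6, Theorem 17.1] instead compare the penalized solutions directly with feasible points. This gives the first conclusion quickly, but does not by itself give the second for the whole sequence. A recent analogue of the first conclusion, for another two-level penalty, is due to Yao *et al.* [10, Theorem 3.3].

The closest earlier work, and the simplest proof of both conclusions known to us, is that of Crandall, Ishii, and Lions [3, Proposition 3.7]. They introduce the penalized optimal value as a function of the parameter $s$, use its monotonicity and its finite limit, and compare its values at $s$ and $s/2$.

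The purpose of this paper is to remove these steps. We write down the inequality that defines a penalized solution, and substitute in it first a feasible point and then the other terms of the same sequence. No quantity has to be shown monotone, and no further penalized problem is introduced.

The first substitution is the standard one of [2], [6]. The second is a comparison with an asymptotically feasible sequence, an idea familiar from duality theory; see Rockafellar [8] and, for related convergence results, Dolgopolik [4]. Our contribution is the observation that the penalized solutions themselves can serve as that sequence, and that the limit of the penalty term then follows at once. The conclusions are not new, since they also follow from [3].

## II. Problem Formulation

Let $F,f\colon R^N\times R^n\to R$, $G\colon R^N\times R^n\to R^M$, and $g\colon R^N\times R^n\to R^m$. For $x\in R^N$, the lower-level problem is

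$$\min_y f(x,y)\quad\text{subj. to } g(x,y)\le 0. \tag{1}$$

Write $P(x)$ for its set of optimal solutions and $w(x)$ for its optimal value. As in [9], we assume throughout that $P(x)\ne\emptyset$ for every $x$, so that $w$ is finite on $R^N$. The Stackelberg problem is

$$\min_{x,y} F(x,y)\quad\text{subj. to } G(x,y)\le 0,\quad y\in P(x). \tag{2}$$

The four assumptions of [9] are as follows. Convexity is joint in $(x,y)$, and is componentwise for vector functions.

*Assumption 1:* $f$ and $g$ are convex.

*Assumption 2:* $F$ and $G$ are convex.

*Assumption 3:* $G(\bar x,\bar y)\le 0$ for some $\bar x$ and some $\bar y\in P(\bar x)$.

*Assumption 4:* $\inf F>-\infty$.

## III. Problem Transformation

We recall the transformation of [9]. A vector $z$ belongs to $P(x)$ exactly when $g(x,z)\le0$ and $f(x,z)=w(x)$. Hence (2) is equivalent to

$$\begin{aligned}
&\min_{x,z,t}\ F(x,z)\\
&\text{subj. to } G(x,z)\le0,\quad g(x,z)\le0,\quad f(x,z)=t,\quad w(x)=t.
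\end{aligned} \tag{3}$$

The auxiliary problem with penalty parameter $s>0$ is

$$\begin{aligned}
&\min_{x,z,t}\ F(x,z)-s[f(x,z)+w(x)-2t]\\
&\text{subj. to } G(x,z)\le0,\quad g(x,z)\le0,\quad f(x,z)\le t,\quad w(x)\le t.
\end{aligned} \tag{4}$$

These are problems (6) and (7) of [9]. Let $C$ and $D$ be the feasible sets of (3) and (4), respectively. For $u=(x,z,t)$, put $F(u)=F(x,z)$ and

$$h(u)=[t-f(x,z)]+[t-w(x)].$$

Then (4) is the minimization of $F+sh$ over $D$. Both brackets are nonnegative on $D$, so

$$h\ge0\ \text{ on } D,\qquad C=\{u\in D\mid h(u)=0\}. \tag{5}$$

Under Assumption 3, $C$ contains the point $\bar u=(\bar x,\bar y,w(\bar x))$.

The only outside result we use is that a finite convex function on all of $R^d$ is continuous [7, Corollary 10.1.1]. It yields the following standard fact, which is also needed to apply the earlier proofs to (4).

*Proposition 1:* Under Assumptions 1 and 2, $F$ and $h$ are continuous and $D$ is closed.

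*Proof:* Take $y'\in P(x')$, $y''\in P(x'')$, and $\lambda\in[0,1]$, and set $(x,y)=\lambda(x',y')+(1-\lambda)(x'',y'')$. Convexity gives $g(x,y)\le0$, and therefore

$$w(x)\le f(x,y)\le\lambda w(x')+(1-\lambda)w(x'').$$

Thus $w$, like $F,G,f,g$, is finite and convex, hence continuous. The assertions follow from the definitions of $h$ and $D$. ∎

## IV. Convergence of the Exterior Penalty Method

*Theorem 1:* Suppose that Assumptions 1–4 hold. Let $s_k>0$ with $s_k\to\infty$, and let $u^k=(x^k,z^k,t^k)$ be a globally optimal solution to (4) with $s=s_k$. Then every accumulation point of $\{u^k\}$ is a globally optimal solution to (3). Moreover, whether or not an accumulation point exists,

$$\lim_{k\to\infty}s_k[f(x^k,z^k)+w(x^k)-2t^k]=0.$$

This contains Theorem 1 of [9], which also assumes that $\{s_k\}$ is monotone and that (4) is solvable for every $s>0$.

*Proof:* Put $F_k=F(u^k)$ and $h_k=h(u^k)\ge0$. The optimality of $u^k$ means that

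$$F_k+s_kh_k\le F(u)+s_kh(u)\qquad\text{for all } u\in D. \tag{6}$$

*Feasibility and Global Optimality of Accumulation Points:* Substitute in (6) any point $u$ of the nonempty set $C$. Since $h(u)=0$,

$$F_k\le F(u),\qquad h_k\le\frac{F(u)-\inf F}{s_k}\to0. \tag{7}$$

By Proposition 1, an accumulation point $\tilde u$ therefore lies in $D$ and satisfies $h(\tilde u)=0$ and $F(\tilde u)\le F(u)$ for all $u\in C$. By (5), it solves (3).

*Limit of the Penalty Term:* Let $L=\liminf_j F_j$, which is finite by (7) and Assumption 4. Substitute $u=u^j$ in (6) and take the lower limit as $j\to\infty$, with $k$ fixed. Since $h_j\to0$,

$$0\le s_kh_k\le L-F_k. \tag{8}$$

As $\limsup_k(L-F_k)=L-\liminf_kF_k=0$, we conclude that $s_kh_k\to0$. ∎

*Remark 1:* For comparison, the argument of [3] runs as follows in our notation. Define $v(s)=\inf_D(F+sh)$ for all $s>0$. Check that $v$ is nondecreasing and bounded above, and deduce that it has a finite limit. Evaluate the problem with parameter $s_k/2$ at $u^k$ to obtain $s_kh_k\le2[v(s_k)-v(s_k/2)]\to0$. Finally, treat accumulation points by comparison with feasible points. That proof is already short, and the gain over it is smaller than the gain over [9]. Our proof keeps its last step and reuses the fact $h_j\to0$ obtained there, so that (8) replaces the function $v$, its monotonicity and convergence, and the halving of the parameter.

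*Remark 2:* Assumption 4 can be dropped, as in [3], at the cost of one more substitution. Put $c=F_1+s_1h_1$. Inequality (6) gives $c\le F_k+s_1h_k$ and $F_k+s_kh_k\le F(\bar u)$, so

$$(s_k-s_1)h_k\le F(\bar u)-c.$$

Hence $h_k\to0$ and $c\le L\le F(\bar u)$. The assumption was used only to obtain $h_k\to0$ and the finiteness of $L$.

## V. Example

Comparison with feasible points alone gives (8) with the optimal value of (3) in place of $L$. The following example shows that this weaker bound need not tend to zero. It adapts a familiar second-order cone construction of a duality gap.

Let $x=(x_1,x_2)\in R^2$ and $y\in R$, and take

$$\begin{aligned}
F(x,y)&=(x_1-1)^2+(y-1)^2,\\
G(x,y)&=\sqrt{4x_1^2+(x_2-y)^2}-x_2-y,\\
f(x,y)&=y^2,\qquad g(x,y)=-1.
\end{aligned}$$

Then $P(x)=\{0\}$, $w(x)=0$, and Assumptions 1–4 hold. The constraint $G(x,z)\le0$ is equivalent to $x_2\ge0$, $z\ge0$, and $x_1^2\le x_2z$. Thus $C$ consists of the points with $x_1=z=t=0$ and $x_2\ge0$, and the optimal value of (3) is $2$.

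The objective of (4) equals

$$(x_1-1)^2+(1+s)\Big(z-\frac1{1+s}\Big)^2+2s(t-z^2)+\frac{s}{1+s}.$$

Its first three terms are nonnegative on $D$. They vanish together exactly at the points of $D$ given by

$$x_1=1,\qquad z=\frac1{1+s},\qquad t=z^2,\qquad x_2\ge1+s,$$

which are therefore the globally optimal solutions to (4). Since $x_2^k\ge1+s_k$, no choice of $\{u^k\}$ has an accumulation point. Furthermore,

$$F_k=\frac{s_k^2}{(1+s_k)^2}\to L=1,\qquad s_kh_k=\frac{s_k}{(1+s_k)^2}\to0.$$

The bound $2-F_k$ obtained from feasible points tends to $1$, whereas the bound $L-F_k$ in (8) tends to $0$.

Every $u^k$ is at distance at least $1$ from $C$. Hence, under Assumptions 1–4 alone, a small penalty term does not guarantee that $u^k$ is near a solution.

## VI. Summary and Conclusions

The convergence theorem of Shimizu and Lu was derived, under its original assumptions, from the single inequality (6). Substituting a feasible point gave the global optimality of accumulation points. Substituting the terms of the sequence itself gave the limit of the penalty term along the whole sequence. The example showed that, in this generality, the second conclusion cannot be obtained by passing to a convergent subsequence or by using the optimal value of (3) in place of $L$.
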